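# Instance-Optimal Linear Regression with Log-Concave Noise and Adversarial Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression in $\mathbb R^d$ when the noise has an unknown log-concave density and an adversary replaces an $\eta$ fraction of the $n$ samples. If the density has a sharp edge, clean data determine the regressor far more accurately than the usual $\sqrt{d/n}$. Efficient estimators that exploit this are not robust, while the known guarantees for efficient robust estimators stop at $\sqrt{d/n}$. We determine the minimax error for every log-concave noise density, up to universal constants, when the covariates are symmetric, isotropic and log-concave and $d\ge\log n$. We also give a polynomial-time algorithm that is not told the density. It is optimal up to a constant when $\eta=O(d/n)$ or the density has a jump, and up to one logarithmic factor otherwise. For uniform or exponential noise of unit variance its error is $O(d/n+\eta)$, and this bound extends to isotropic covariates with only four bounded moments.

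## 1 Introduction

This paper concerns the accuracy with which a linear model can be recovered, in polynomial time, from data that contain outliers. With Gaussian noise of standard deviation $\sigma$ and no outliers, the best possible error is of order $\sigma\sqrt{d/n}$. Other noise distributions can be much more informative. If the noise is uniform, as in quantization, or one-sided, as in auction and frontier models, the error can decay like $1/n$ [Smi94, CH04, YN24]. Densities that vanish steeply at an endpoint give the rates in between.

These fast rates come from the few samples whose noise is most extreme. Such samples are the easiest ones for an adversary to remove or imitate, and a robust method would ordinarily discount them. We study this conflict in the strong contamination model.

**Definition 1 (Corrupted regression).** Let $D$ be an unknown distribution on $\mathbb R^d$, $p$ an unknown density on $\mathbb R$, and $\theta^*\in\mathbb R^d$ an unknown vector. First, $n$ independent clean samples $(x,\ \theta^*\cdot x+\xi)$ are drawn, with $x\sim D$ and $\xi\sim p$ independent. An adversary inspects them all and replaces at most $\eta n$ of them by arbitrary pairs. The learner receives the resulting set and the bound $\eta$.

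Efficient algorithms for this model have error $\sigma\cdot\tilde O(\sqrt{d/n}+\eta)$ for well-behaved covariates [DKS19, PJL20]. This guarantee does not improve when $p$ has an edge. The Chebyshev estimator and $L_q$ regression with large $q$ do benefit from an edge [YN24, KXZ24], but one outlier can move them arbitrarily far. The $\rho$-estimators of [BBS17] combine fast rates with robustness, but no efficient implementation is known. To our knowledge the following question has been open, and its algorithmic part has been open even for uniform noise: *for a given noise density, how much of the fast rate survives adversarial corruption, and can it be attained in polynomial time without knowing the density?*

We answer it under two assumptions. The second is relaxed in Section 1.2.

**Assumption 1.** The density $p$ is log-concave. We write $\sigma$, $F$ and $Q$ for its standard deviation, distribution function and quantile function.

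**Assumption 2.** The distribution $D$ is log-concave, with mean zero and identity covariance.

The noise need not be symmetric or centered. In particular, an intercept is absorbed into $p$.

### 1.1 Main results

The answer depends on $p$ through a trimmed analogue of Fisher information.

**Definition 2 (Bands and trimmed information).** For $m\in\{\frac14,\frac18,\dots\}$, the two *bands of mass $m$* are $B_m^-=[Q(m),Q(2m)]$ and $B_m^+=[Q(1-2m),Q(1-m)]$. With $|B|$ denoting length, put
$$
\mathcal I(u)=\sum_{m\ge\min\{u,1/4\}}\Big(\frac{m}{|B_m^-|^2}+\frac{m}{|B_m^+|^2}\Big),
\qquad
R_p(t,\eta)=\sqrt{\frac{t}{\mathcal I(t+\eta^2/t)}}+\sigma\eta .
$$

Unless stated otherwise, $t=(d+\log(n/\delta))/n$, where $\delta\in(0,1)$ is the failure probability.

**Theorem 3.** There are universal constants $c,C>0$ and a polynomial-time algorithm, given neither $p$ nor $D$, with the following guarantee. Under Assumptions 1 and 2, if $\eta+t\le c$, then with probability at least $1-\delta$,
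$$
\|\hat\theta-\theta^*\|\le C\min\left\{\sqrt{\frac{t+\eta}{\mathcal I(t+\eta)}},\ \ R_p(t,\eta)\,\log\Big(2+\min\Big\{\frac\eta t,\frac1\eta\Big\}\Big)\right\}.
$$

The next theorem shows that $R_p$ is the right benchmark for each individual density.

**Theorem 4.** Fix any $p$ and $D$ satisfying Assumptions 1 and 2. The following hold with universal constants.

1. Let $n\ge4d$ and $\eta\le\frac12$. For every estimator, even one that knows $p$ and $D$, there are a vector $\theta^*$ and an adversary for which the error is at least $cR_p(d/n,\eta)$ with probability at least $\frac13$.
2. If $D$ is symmetric about the origin and $\eta+t\le c$, then an estimator that knows neither $p$ nor $D$ has error at most $CR_p(t,\eta)$ with probability at least $1-\delta$. This estimator is not claimed to be efficient.

When $d\ge\log(n/\delta)$, the two parts match. Theorem 3 is then optimal up to a constant for every $p$ if $\eta=O(d/n)$, and up to a logarithm for larger $\eta$. The logarithm also disappears when $p$ has a jump. Indeed, a jump of height $h/\sigma$ gives $\mathcal I(u)\gtrsim h^2/(\sigma^2u)$, so the first bound in Theorem 3 is $O(\sigma(d/n+\eta)/h)$. On the other hand, $R_p(t,\eta)\gtrsim\sigma(t+\eta)$ for every $p$.

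The table gives the order of $R_p$ for some densities with $\sigma\asymp1$.

| Noise density | $\eta\le t$ | $t\le\eta\le\sqrt t$ | $\eta\ge\sqrt t$ |
|---|---|---|---|
| uniform, exponential | $t$ | $\eta$ | $\eta$ |
| $\propto(1-s^2)_+^a$, fixed $a\in(0,1)$ | $t^{1/(1+a)}$ | $t^{a/(1+a)}\eta^{(1-a)/(1+a)}$ | $\eta$ |
| Gaussian, Laplace | $\sqrt t$ | $\sqrt t$ | $\eta$ |

In standard examples, the robust minimax rate is the clean rate plus a term that depends only on $\eta$ [CGR16]. The middle row does not have this form. For semicircular noise ($a=\frac12$) and $\eta=t^{2/3}$, both the clean rate and the infinite-sample error are $t^{2/3}$, but the minimax error is $t^{5/9}$.

### 1.2 Extension to heavy-tailed covariates

The algorithm needs much less than log-concavity of $D$.

**Assumption 3.** The distribution $D$ has mean zero and identity covariance, and $\mathbb E(v\cdot x)^4\le\kappa$ for all unit vectors $v$. The learner knows $\kappa$ and a nonincreasing function $\tau$ on $(0,1]$ such that $1\le\tau(\alpha)\le(\kappa/\alpha)^{1/4}$ and
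$$
\mathbb E\big[(v\cdot x)^2\,\mathbf 1\{|v\cdot x|>\tau(\alpha)\}\big]\le\alpha\,\tau(\alpha)^2\quad\text{for all unit }v. \tag{1}
$$

The choice $\tau(\alpha)=(\kappa/\alpha)^{1/4}$ always satisfies (1). It can be lowered to $O(\log(2/\alpha))$ for log-concave covariates, and to $O(\sqrt{\log(2/\alpha)})$ for sub-Gaussian ones.

**Theorem 5.** Under Assumptions 1 and 3, Theorem 3 holds with constants that depend only on $\kappa$, and with the logarithmic factor replaced by $\tau(\min\{1,\eta+t/\eta\})$.

The first bound in Theorem 3 is unchanged, so four moments suffice for it.

### 1.3 Related works

Adaptation to an unknown noise density with finite Fisher information is classical [Bic82]; see [FKXS24] for a treatment by convex losses. Pooling information across quantiles also has a long history [Koe84, ZY08]. For one-dimensional location, [KXZ24, CV25] adapt to rates faster than $n^{-1/2}$ under symmetry, up to logarithmic factors. To our understanding, the recent preprint [CS26] does so for regression with symmetric log-concave noise, again up to logarithmic factors. These works concern uncorrupted samples. Our results allow corruption and asymmetric noise, and for $d\ge\log n$ they lose no logarithmic factor at $\eta=0$.

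Robust gradient estimation was developed in [PSBR20, DKK+19]. Our initialization, which filters the covariates and then minimizes absolute deviations, is due to [PJL20]. For the different problem of learning a parallelepiped, [JKV23] use robust means near the boundary of the support to obtain error $O(\eta)$ from polynomially many samples.

Our proofs use several earlier techniques. Localization combined with soft outlier removal was introduced for halfspaces by [ABL17]. Shen [She21] showed that the localized program is feasible with a nearly linear number of samples, by reducing feasibility to a one-sided spectral bound. We use the same reduction. We prove our spectral bound by the barrier method of [BSS12, SV13], which [CSV17] used to find well-behaved subsets of a sample. Proposition 8 is a stability statement in the sense of [DKP20]. The lower bound uses exponential tails and clipped likelihood ratios, as in Huber's least favorable distributions [Hub64, Hub65].

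**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $[z]_M$ denotes $z$ clipped to $[-M,M]$. The relations $\lesssim,\gtrsim,\asymp$ and the unsubscripted constants $c,C$ depend only on $\kappa$. A *dyadic* number is an integer power of two. We write $\rho(u)=\sqrt{u/\mathcal I(u)}$. Named constants are collected in Appendix A.

**Roadmap.** Section 2 presents the algorithm and proves Theorems 3 and 5. Section 3 treats the minimax rate, and Section 4 concludes. The supporting proofs are in the appendices.

## 2 Efficient Estimation from Corrupted Samples

Assumptions 1 and 3 are in force throughout this section.

### 2.1 Why outlier removal must be localized

We begin with an informal calculation for uniform noise and $\eta=t$. A spectral test on all the covariates cannot detect an excess second moment below its own sampling error $\sqrt t$. The adversary can therefore place its points at distance $t^{-1/4}$ in a common direction, where they contribute $t^{3/4}$ to the first moment. The signal we need comes from a $t$ fraction of the samples and has size only $t$.

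We instead apply the test to covariates weighted by a score that emphasizes the informative residuals. To identify those residuals, we need an estimate whose error is small compared with the lengths of their bands. We therefore work in phases, moving further into the tails as the estimate improves.

### 2.2 Algorithm

**The score.** Given residuals $r_1,\dots,r_n$ and a dyadic $u\le\frac14$, do the following for each dyadic $m\in[u,\frac14]$. Let $a$ and $b$ be the $\lceil mn/2\rceil$-th and $\lceil3mn\rceil$-th smallest residuals. Round $a$ up and $b$ down to multiples of the largest dyadic number not exceeding $c_2(b-a)$, obtaining $a_m$ and $b_m$. Define the ramp
$$
\psi_m^-(s)=-\frac{\min\{(b_m-s)_+,\ b_m-a_m\}}{(b_m-a_m)^2}.
$$
Define $\psi_m^+$ by reflection: apply this construction to $-r_1,\dots,-r_n$, and negate both the argument and the value. The score $\psi$ is the sum of all these ramps, and is nondecreasing. Let $\hat{\mathcal I}$ be the sum of $m/(b_m-a_m)^2$ over the ramps on both sides.

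**Soft outlier removal.** The procedure $\mathrm{Reweight}(Y_1,\dots,Y_n;\beta)$ solves the semidefinite program
$$
\text{minimize }\ \lambda_{\max}\Big(\frac1n\sum_iq_iY_iY_i^\top\Big)\quad\text{over } q\in[0,1]^n\text{ with }\sum_i(1-q_i)\le\beta n .
$$

**Algorithm 1.** The input is the sample and a target pair $(\alpha_*,u_*)$.

1. Let $q=\mathrm{Reweight}((1,x_1),\dots,(1,x_n);C_2(\eta+t))$. Minimize $\sum_iq_i|y_i-b-\theta\cdot x_i|$ over $(b,\theta)$, and keep $\theta$.
2. Form a schedule of pairs $(\alpha,u)$. Start at $(\alpha_0,\frac14)$, halve $\alpha$ until it equals $\alpha_*$, and then halve $u$ until it equals $u_*$.
3. For each pair in the schedule, repeat the following $T$ times.
   - Compute $r_i=y_i-\theta\cdot x_i$, and build $\psi$ and $\hat{\mathcal I}$ at level $u$.
   - Set $Y_i=\psi(r_i)x_i$ and $q=\mathrm{Reweight}(Y_1,\dots,Y_n;C_1\alpha u)$.
   - Update $\theta\leftarrow\theta+\frac{\gamma}{n\hat{\mathcal I}}\sum_iq_iY_i$.
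4. Return $\theta$ and the error estimate $\alpha_*\tau(\alpha_*)\sqrt{u_*/\hat{\mathcal I}}$.

Every phase uses the same sample.

#### 2.2.1 Hyper-parameter setting

The quantities $C_1,C_2,c_2,\gamma,T$ and the dyadic number $\alpha_0$ are constants. A dyadic pair $(\alpha,u)$ is *admissible* if
$$
\alpha\le\alpha_0,\qquad u\le\tfrac14,\qquad\eta\le\alpha u,\qquad t\le\alpha^2u. \tag{2}
$$
Thus $\alpha$ bounds both the relative corruption and the relative sampling error in a tail of mass $u$.

If the target is admissible, so is every pair in its schedule, and the schedule has length $O(\log n)$. The algorithm then solves one linear program and $O(\log n)$ semidefinite programs. For the latter, additive accuracy $\frac12$ in Step 1 and $\alpha\hat{\mathcal I}$ in Step 3 suffices. The running time is therefore polynomial.

### 2.3 Analysis

Fix a dyadic $u\le\frac14$. The bands of mass at least $u$ tile the *core* $[Q(u),Q(1-u)]$. For $s$ in the core, let $w(s)$ be the length of its band. Outside the core, let $w(s)$ be the length of the nearest of these bands. By Definition 2,
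$$
w\ge\rho(u),\qquad \mathbb E\big[w(\xi)^{-2}\mathbf 1_{\rm core}(\xi)\big]=\mathcal I(u),\qquad\mathbb E\,w(\xi)^{-2}\le2\mathcal I(u). \tag{3}
$$

Call a score *valid* if each lower ramp satisfies
$$
Q(m/4)\le a_m\le Q(7m/8),\qquad Q(9m/4)\le b_m\le Q(7m/2),
$$
with $a_m,b_m$ multiples of a dyadic number of size at least $c_2|B_m^-|/2$, and each upper ramp satisfies the reflected conditions. The family of valid scores depends on $p$ and $u$, but not on the sample.

**Lemma 6.** There are at most $u^{-O(1)}$ valid scores. Each satisfies the following.

1. $\hat{\mathcal I}\asymp\mathcal I(u)$, $\ |\psi|\lesssim\sqrt{\mathcal I(u)/u}$, and $\mathbb E\psi(\xi)^2\lesssim\mathcal I(u)$.
2. If $|z|\le c_1w(s)$, then $\psi(s+z)-\psi(s)=hz$ for some $h$ with $w(s)^{-2}\mathbf 1_{\rm core}(s)\lesssim h\lesssim w(s)^{-2}$.

Next we bound the optimal value of the semidefinite program. We need a spectral bound with the exact leading constant and no logarithmic loss, and we can afford to discard $O(tn)$ samples to get it.

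**Lemma 7.** Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d., with $\mathbb EXX^\top=VI$ and $\mathbb E(v\cdot X)^4\le\kappa_X$ for all unit $v$. Let $t'\ge d/n$. With probability at least $1-2e^{-t'n}$, there is a set $G\subseteq[n]$ omitting at most $29t'n$ indices such that
$$
\frac1n\sum_{i\in G}X_iX_i^\top\preceq\big(V+10\sqrt{\kappa_Xt'}\big)I .
$$

From now on $t'=C_3t$. Combining Lemma 7 with estimates for clipped variables gives the following statement about the clean sample.

**Proposition 8.** Let $(\alpha,u)$ be admissible and write $\tau=\tau(\alpha)$. Fix a function $f$ with $|f|\le C_0/\sqrt u$ and $V:=\mathbb Ef(\xi)^2\le C_0^2$. For the clean samples put $X_i=f(\xi_i)x_i$. With probability at least $1-8e^{-t'n}$, there is a set $G_f$ omitting $O(\alpha un)$ indices such that the following hold.

1. For every unit $v$, at most $O(\alpha un)$ indices have $|v\cdot X_i|>2C_0\tau/\sqrt u$.
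2. For every constant $N$ and every $q\in[0,1]^n$ supported on $G_f$ with $\sum_{i=1}^n(1-q_i)\le N\alpha un$,
$$
\Big\|\frac1n\sum_iq_iX_iX_i^\top-VI\Big\|=O_N(\alpha\tau^2),\qquad\Big\|\frac1n\sum_iq_iX_i\Big\|=O_N(\alpha\tau\sqrt u).
$$

The initialization needs only modest accuracy.

**Lemma 9.** If $\eta+t\le c$, then with probability at least $1-4e^{-t'n}$, Step 1 returns $\theta$ with $\|\theta-\theta^*\|\lesssim\sigma(\eta+t)^{1/4}$.

Let $\mathcal E$ be the event on which the following three statements hold.

- The conclusion of Lemma 9 holds.
- For every admissible pair and every valid $\psi$, the conclusion of Proposition 8 holds for each of $\psi$, $1/w$ and $\mathbf 1_{\rm core}/w$, divided by $\sqrt{\mathcal I(u)}$.
- For every $\ell\in[0,1]$, the clean noise values satisfy
$$
\Big|\frac1n\#\{i:F(\xi_i)\le\ell\}-\ell\Big|\lesssim\sqrt{t\min\{\ell,1-\ell\}}+t. \tag{4}
$$

Inequality (4) follows from Bernstein's inequality on a grid of mesh $1/n$. Since $u\ge1/n$, Lemma 6 shows that only $n^{O(1)}$ events are involved. Hence $\Pr(\mathcal E)\ge1-\delta/2$ for a large enough $C_3$.

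The rest of the analysis is deterministic. In particular, it applies however the adversary influences the iterates.

**Proposition 10.** Let $K\ge1$, and let $\alpha_0$ be sufficiently small in terms of $K$ and $\kappa$. On $\mathcal E$, consider one update at an admissible pair $(\alpha,u)$, starting from any $\theta$ with
$$\|\theta-\theta^*\|\le\varrho:=K\alpha\tau(\alpha)\rho(u).$$
Then the score is valid, and the new iterate $\theta'$ satisfies
$$
\|\theta'-\theta^*\|\le(1-c_3)\|\theta-\theta^*\|+C_4\varrho/\sqrt K,
$$
where $c_3,C_4>0$ depend only on $\kappa$.

**Proof of Theorems 3 and 5.** Assumption 2 implies Assumption 3 with a universal $\kappa$ and $\tau(\alpha)=O(\log(2/\alpha))$; see Appendix D. It therefore suffices to prove Theorem 5. We work on $\mathcal E$.

By monotonicity of $\tau$ and Lemma 13(3), the radius $\varrho$ shrinks by at most a universal factor $L\ge2$ between consecutive phases. Choose $K$ so that $C_4/(c_3\sqrt K)\le1/(2L)$, and $T$ so that $(1-c_3)^T\le1/(2L)$. By Proposition 10, a phase that starts within distance $\varrho$ of $\theta^*$ stays within that distance and ends within $\varrho/L$. Since $\rho(\frac14)\asymp\sigma$, Lemma 9 starts the induction when $\eta+t$ is small enough.

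Thus every admissible target gives error $O(\alpha_*\tau(\alpha_*)\rho(u_*))$. The returned error estimate is within a constant factor of this bound. We run the algorithm with up to two targets and keep the output with the smaller estimate.

*First target.* Take $\alpha_*=\alpha_0$, and let $u_*$ be the smallest dyadic number that is at least $(\eta+t)/\alpha_0^2$. This pair is admissible. By Lemma 13(3), its error is $O(\rho(t+\eta))$, which is the first bound.

*Second target.* For $\eta>0$, take dyadic numbers
$$
\alpha_*\in\big[8(\eta+t/\eta),\ 16(\eta+t/\eta)\big),\qquad u_*\in[\eta/\alpha_*,\ 2\eta/\alpha_*).
$$
If $\eta=0$ or $\alpha_*>\alpha_0$, we skip this run. In that case $\eta\lesssim t$, and the first bound is already $O(\rho(t))=O(R_p(t,\eta))$.

Otherwise $u_*<\frac14$ and $\alpha_*^2u_*\ge\alpha_*\eta\ge t$, so the pair is admissible. Also $u_*\le\eta^2/t$ and $\alpha_*^2u_*\le32(\eta^2+t)$. Since $\mathcal I$ is nonincreasing and $\mathcal I\gtrsim\sigma^{-2}$,
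$$
\alpha_*\rho(u_*)\lesssim\frac{\eta+\sqrt t}{\sqrt{\mathcal I(u_*)}}\lesssim R_p(t,\eta). \tag{5}
$$
Finally, $\tau(\alpha_*)\le\tau(\eta+t/\eta)$, which gives the second bound. $\square$

## 3 The Minimax Rate

The trimming level $\eta^2/t$ can be much larger than $\eta$. The reason is that the adversary does not have to erase a tail to make it uninformative. It only has to undo the small shift of that tail. The next lemma gives the cost of doing so and bounds the information that remains. We write $p_z=p(\cdot-z)$.

**Lemma 11.** Let $u\le\frac14$ be dyadic, and let $\Lambda=C\sqrt{\mathcal I(u)/u}$ for a large enough universal $C$. There are a density $\tilde p$ and densities $p_z^\dagger$, $z\in\mathbb R$, such that
$$
\chi^2(p_z\,\|\,\tilde p)\lesssim\big(u+z^2\mathcal I(u)\big)e^{\Lambda|z|}, \tag{6}
$$
$$
\chi^2(p_z^\dagger\,\|\,p)\lesssim z^2\mathcal I(u)e^{3\Lambda|z|},\qquad\|p_z^\dagger-p_z\|_1\lesssim u\Lambda|z|e^{\Lambda|z|}. \tag{7}
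$$

**Proof of Theorem 4(1).** In this proof $t=d/n\le\frac14$. We use three observations.

First, if $\|\theta\|\le r\le1/(10\Lambda)$, then the exponential tails of $D$ give $\mathbb E\,|\theta\cdot x|^ke^{3\Lambda|\theta\cdot x|}\lesssim r^k$ for $k=0,1,2$.

Second, the adversary can simulate i.i.d. samples from any law within total variation distance $\eta/100$ of the clean law. It applies a maximal coupling to each sample, and does nothing if this would exceed its budget. By Markov's inequality, that happens with probability at most $1/100$.

Third, suppose that laws $P_\theta$, $\|\theta\|\le r$, all have KL divergence $O(t)$ from one reference law. The ball contains an $(r/A)$-separated set of size at least $A^d$. Under the uniform prior on this set, the mutual information of $n$ samples is $O(d)$. For a large constant $A$, Fano's inequality forces error at least $r/(2A)$ with probability at least $\frac12$.

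*The first term of $R_p$, when $\eta\le t$.* Take a dyadic $u\in(t/2,t]$ and $r=c\rho(u)$. By (6), the clean laws have KL divergence $O(t)$ from $D\otimes\tilde p$. By Lemma 13(3), $r\gtrsim\sqrt{t/\mathcal I(t+\eta^2/t)}$.

*The first term of $R_p$, when $\eta>t$.* Let $u$ be the largest dyadic number not exceeding $\min\{\eta^2/t,\frac14\}$, and let $r=c\sqrt{t/\mathcal I(u)}$. Since $u>t/2$, we have $r\le1/(10\Lambda)$ for small $c$. Let $P_\theta$ draw $x\sim D$ and then $y\sim p^\dagger_{\theta\cdot x}$.

By (7), the distance of $P_\theta$ from the clean law is $O(u\Lambda r)=O(c\sqrt{ut})$, which is at most $\eta/100$ for small $c$. Its KL divergence from $D\otimes p$ is $O(r^2\mathcal I(u))=O(t)$. Again Lemma 13(3) gives $r\gtrsim\sqrt{t/\mathcal I(t+\eta^2/t)}$.

*The term $\sigma\eta$.* Unimodality gives $\|p-p_z\|_1\le2|z|\sup p\lesssim|z|/\sigma$. So if $\|\theta\|=c\sigma\eta$, the adversary can simulate the clean law with parameter $0$. For one of these two parameters, the error is at least $\|\theta\|/2$ with probability at least $0.49$.

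Taking the larger of the two terms completes the proof. $\square$

For Theorem 4(2), we replace the spectral test by a search over all directions with clipped covariates. This removes the factor $\tau$; the details are in Appendix C.2.

## 4 Conclusion

We have characterized how much of the information in a log-concave noise density survives adversarial corruption, and given an efficient estimator that finds this information without knowing the density. Two gaps remain. When $\eta\gg d/n$ and the density has no jump, our efficient estimator may lose a logarithmic factor, and we do not know for which densities this loss is necessary. We have also not treated covariates with unknown covariance.

## A Choices of Constants

The constants are fixed in the following order.

1. The universal constants $c_1$ (Lemma 13), $c_2$ (Appendix B.5) and $L$ (Section 2.3).
2. The constant $C_0\ge2$, large enough that Proposition 8 applies to the functions in $\mathcal E$, and $C_3$, large enough for the union bound.
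3. The removal budgets $C_1,C_2$, and then $\gamma,c_3,C_4$.
4. The constants $K$ and $T$.
5. The constant $\alpha_0$. Since $\alpha\tau(\alpha)^2\le\sqrt{\kappa\alpha}$, we can make $K\alpha\tau(\alpha)^2$ as small as needed for all $\alpha\le\alpha_0$.
6. The upper bound on $\eta+t$.

Implicit constants in the appendices do not depend on $K$ or $\alpha_0$. The algorithm ignores the order of the samples, so we give each outlier the index of the clean sample it replaced.

## B Omitted Proofs from Section 2

We use the following standard consequence of symmetrization, the contraction principle, and Bousquet's form of Talagrand's inequality [BLM13, Chapters 11–12].

**Lemma 12.** Let $(X_i,\xi_i)$ be i.i.d., with $X_i\in\mathbb R^d$ and $\mathbb EXX^\top\preceq s^2I$. Suppose $\varphi(z,\xi)$ is 1-Lipschitz in $z$, $\varphi(0,\xi)=0$ and $|\varphi|\le M$. For $t'\ge d/n$, with probability at least $1-2e^{-t'n}$,
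$$
\sup_{\|v\|\le1}\Big|\frac1n\sum_i\varphi(v\cdot X_i,\xi_i)-\mathbb E\varphi(v\cdot X,\xi)\Big|\lesssim s\sqrt{t'}+Mt'.
$$

Indeed, the expected supremum is at most $4s\sqrt{d/n}$, and each function has variance at most $s^2$.

### B.1 Proof of Lemma 6

By Lemma 13(2), the endpoints of a lower ramp of mass $m$ lie in an interval of length $O(|B_m^-|)$, and $b_m-a_m\asymp|B_m^-|$. The endpoints also lie on a fixed grid of mesh $\gtrsim|B_m^-|$. Hence each of the $O(\log(1/u))$ ramps has $O(1)$ possibilities, and $\hat{\mathcal I}\asymp\mathcal I(u)$.

Put $e_m=\sqrt m/|B_m^-|$, so that $\sum_me_m^2\le\mathcal I(u)$. We have $|\psi_m^-(s)|\le(e_m/\sqrt m)\mathbf 1\{F(s)\le7m/2\}$. Cauchy–Schwarz gives $\sum_m|\psi_m^-|\lesssim\sqrt{\mathcal I(u)/u}$. Summing a geometric series gives
$$
\mathbb E\Big(\sum_m\psi_m^-(\xi)\Big)^2\lesssim\sum_{m,m'}e_me_{m'}\sqrt{\frac{\min\{m,m'\}}{\max\{m,m'\}}}\lesssim\sum_me_m^2 .
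$$
The upper ramps are treated in the same way. This proves Part 1.

For Part 2, let $\mu(s)=\max\{u,\min\{F(s),1-F(s)\}\}$. By Lemma 13(4), $\mu\asymp\mu(s)$ on the segment from $s$ to $s+z$. On the sloping part of a ramp of mass $m$, we have $\mu\asymp m$. So the segment meets only $O(1)$ sloping parts, all with $m\asymp\mu(s)$.

Each of these parts has length $\asymp w(s)$. For a ramp on the same side of the median as $s$, this is Lemma 13(2). A ramp from the other side can be met only if $m\gtrsim1$, and then both lengths are $\asymp\sigma$. Therefore $0\le h\lesssim w(s)^{-2}$.

Finally, suppose $s\in B_m^-$ with $m\ge u$. Then $F$ stays in $[0.99m,2.02m]$ along the segment, so the segment lies in $[a_m,b_m]$. Hence $h\ge(b_m-a_m)^{-2}\gtrsim w(s)^{-2}$. The same argument applies to $B_m^+$. $\square$

### B.2 Proof of Lemma 7

Rescale so that $\kappa_X=1$, and put $\phi=\sqrt{t'}$. For every positive semidefinite $P$ of trace one, diagonalization and Jensen's inequality give
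$$
\mathbb E\,X^\top PX=V,\qquad\mathbb E(X^\top PX)^2\le1. \tag{8}
$$

We process the vectors in order. We maintain a scalar $b$ and a set $G$ such that $A=bI-\sum_{i\in G}X_iX_i^\top$ is positive definite and $\operatorname{tr}A^{-1}\le\phi$. Initially $G$ is empty and $b=d/\phi\le n\phi$.

For the next vector $X$, let
$$
k_1=X^\top A^{-1}X,\qquad k_2=\frac{X^\top A^{-2}X}{\operatorname{tr}A^{-2}} .
$$
If $k_1+\phi k_2>\frac12$, reject $X$ and set $\beta=0$. Otherwise add its index to $G$ and increase $b$ by $\beta=k_2/(1-k_1-\phi k_2)$.

To check the invariant after an acceptance, put $B=A+\beta I$. Since $A\succeq I/\phi$, we have $A\preceq B\preceq(1+\beta\phi)A$, and these matrices commute. The matrix $B-XX^\top$ is positive definite because $X^\top B^{-1}X\le k_1\le\frac12$. Moreover,
$$
\operatorname{tr}A^{-1}-\operatorname{tr}B^{-1}=\beta\operatorname{tr}(A^{-1}B^{-1})\ge\frac{\beta\operatorname{tr}A^{-2}}{1+\beta\phi}=\frac{k_2\operatorname{tr}A^{-2}}{1-k_1}\ge\frac{X^\top B^{-2}X}{1-X^\top B^{-1}X}.
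$$
By the Sherman–Morrison formula, this says that $\operatorname{tr}(B-XX^\top)^{-1}\le\operatorname{tr}A^{-1}$.

Now condition on the past. By (8), $\mathbb E(k_1+\phi k_2)^2\le4\phi^2$, so the rejection probability is at most $16t'$. The exponential moment of the rejection indicator is then at most $e^{28t'}$. Hence more than $29t'n$ rejections occur with probability at most $e^{-t'n}$.

Next, $\beta\le k_2(1+2(k_1+\phi k_2))$, $\beta\le2k_2$ and $\phi\beta\le1$. By (8), $\mathbb E\beta\le V+4\phi$ and $\mathbb E\beta^2\le4$. Therefore
$$\mathbb Ee^{\phi\beta}\le1+\phi\,\mathbb E\beta+\phi^2\,\mathbb E\beta^2\le e^{\phi(V+8\phi)}.$$
The total increase in $b$ thus exceeds $n(V+9\phi)$ with probability at most $e^{-t'n}$. Since $\sum_{i\in G}X_iX_i^\top\preceq bI$ at the end, the lemma follows. $\square$

### B.3 Proof of Proposition 8

By independence, $\mathbb EX=0$, $\mathbb EXX^\top=VI$ and $\mathbb E(v\cdot X)^4\lesssim1/u$. Lemma 7 and (2) give a set $G_f$, omitting $O(tn)\le O(\alpha un)$ indices, on which the second moment matrix is at most $(V+C\alpha)I$. This is the upper half of the matrix bound in Part 2.

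Let $M=C_0\tau/\sqrt u$. If $|v\cdot X|>M$, then $|v\cdot x|>\tau$. So (1) gives
$$
\mathbb E\big[(v\cdot X)^2\mathbf 1\{|v\cdot X|>M\}\big]\le V\alpha\tau^2\le\alpha uM^2. \tag{9}
$$
Apply Lemma 12 to the three functions $\min\{(|z|-M)_+,M\}$, $\ [z]_{2M}$ and $[z]_{2M}^2/(4M)$. By (2), each deviation is $O(\sqrt t+Mt)=O(\alpha uM)$. Together with (9), this gives, for every unit $v$,
$$
|S_v|\lesssim\alpha un,\qquad\Big|\frac1n\sum_i[v\cdot X_i]_{2M}\Big|\lesssim\alpha uM,\qquad\frac1n\sum_i[v\cdot X_i]_{2M}^2\ge V-C\alpha uM^2,
$$
where $S_v=\{i:|v\cdot X_i|>2M\}$. The first inequality is Part 1.

Inserting the weights $q_i$ changes the two averages by at most $2N\alpha uM$ and $4N\alpha uM^2$, respectively. Since $\alpha uM^2=C_0^2\alpha\tau^2$, the lower half of the matrix bound follows.

It remains to remove the clipping from the mean. Apply the matrix bound to $q$, and also to $q$ with its entries on $S_v$ set to zero. Subtracting gives $\frac1n\sum_{i\in S_v}q_i(v\cdot X_i)^2=O_N(\alpha\tau^2)$. By Cauchy–Schwarz,
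$$\frac1n\sum_{i\in S_v}q_i|v\cdot X_i|=O_N(\alpha\tau\sqrt u).$$
Since $\alpha uM=C_0\alpha\tau\sqrt u$, the bound on the mean follows. $\square$

### B.4 Proof of Lemma 9

Put $\varepsilon=\eta+t$ and $\bar x=(1,x)$. Then $\mathbb E\bar x\bar x^\top=I$, and $\bar x$ has bounded directional fourth moments. For a large enough $C_2$, the uncorrupted indices in the set given by Lemma 7 form a feasible solution in Step 1. Hence the returned weights satisfy
$$
\frac1n\sum_iq_i(v\cdot\bar x_i)^2\le2\quad\text{for all unit }v. \tag{10}
$$

Let $\xi'=\xi-Q(\frac12)$, $M=\varepsilon^{-1/4}$ and $r=A\sigma\varepsilon^{1/4}$, where $A$ is a large constant. Define
$$\varphi(z,\xi')=\frac{|\xi'-r[z]_M|-|\xi'|}{r}.$$
The function $z\mapsto\mathbb E|\xi'-z|$ is convex and is minimized at $0$. By Lemma 13, its second derivative is $\gtrsim1/\sigma$ for $|z|\le c\sigma$. The Paley–Zygmund inequality gives $\Pr(|v\cdot\bar x|\ge\frac12)\gtrsim1$. Thus $\mathbb E\varphi(v\cdot\bar x,\xi')\gtrsim r/\sigma$ once $\varepsilon$ is small. By Lemma 12, the average of $\varphi$ over the clean sample is at least $cr/\sigma-C\sqrt\varepsilon$ for every unit $v$.

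Fix $v$. Let $S$ consist of the corrupted indices and those with $|v\cdot\bar x_i|>M$. By (10), $\sum_{i\in S}q_i\lesssim\sqrt\varepsilon\,n$. Consider the change in the objective, divided by $rn$, when we move from $(Q(\frac12),\theta^*)$ by $rv$.

- By (10) and Cauchy–Schwarz, the indices in $S$ contribute $O(\varepsilon^{1/4})$ in absolute value.
- The other indices contribute $\frac1n\sum_{i\notin S}q_i\varphi(v\cdot\bar x_i,\xi_i')$. This differs from the clean average by $O(M\sqrt\varepsilon)=O(\varepsilon^{1/4})$.

The change is therefore at least $(cA-C)\varepsilon^{1/4}>0$ for every unit $v$. By convexity, every minimizer lies within distance $r$ of $(Q(\frac12),\theta^*)$. $\square$

### B.5 Proof of Proposition 10

Write $\tau=\tau(\alpha)$, $\Delta=\theta^*-\theta$ and $\lambda=2C_0K\alpha\tau^2$. By the choice of $\alpha_0$, we have $\lambda\le c_1\le1$. Part 1 of Proposition 8, applied to $1/(w\sqrt{\mathcal I(u)})$ in the direction of $\Delta$, shows that all but $O(\alpha un)$ indices are uncorrupted and satisfy
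$$
r_i=\xi_i+\Delta\cdot x_i,\qquad|\Delta\cdot x_i|\le\lambda w(\xi_i). \tag{11}
$$

**Step 1: the score is valid.** For the indices in (11), Lemma 13(4) gives $|F(r_i)-F(\xi_i)|\le\max\{u,F(\xi_i)\}/100$. Fix a dyadic $m\in[u,\frac14]$. At levels $\ell\le7m/2$, the error in (4) is $O(\alpha m)$, and so is the fraction of exceptional indices. Hence, for small $\alpha_0$ and each $k\in\{\frac14,\frac34,\frac52,\frac72\}$, the number of residuals at most $Q(km)$ is within $mn/10$ of $kmn$.

It follows that the unrounded endpoints satisfy
$$Q(m/4)\le a\le Q(3m/4),\qquad Q(5m/2)\le b\le Q(7m/2).$$
The rounding mesh lies between $c_2|B_m^-|/2$ and $O(c_2|B_m^-|)$. By Lemma 13(2), a small universal $c_2$ makes it less than both $Q(7m/8)-Q(3m/4)$ and $Q(5m/2)-Q(9m/4)$. The upper ramps are treated in the same way, so $\psi$ is valid.

All remaining inequalities are homogeneous in the unit of $y$. We choose this unit so that $\mathcal I(u)=1$, which gives $\rho(u)=\sqrt u$.

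**Step 2: the remaining outliers have little influence.** Let $H$ be the set of uncorrupted indices that satisfy (11) and belong to $G_f$ for all three functions $f=\psi,\ 1/w,\ \mathbf 1_{\rm core}/w$. Choose $C_1$ so that $H$ omits at most $C_1\alpha un$ indices. For $i\in H$, Lemma 6(2) gives
$$
Y_i=\psi(\xi_i)x_i+h_i(\Delta\cdot x_i)x_i,\qquad|h_i\,\Delta\cdot x_i|\lesssim\lambda/w(\xi_i). \tag{12}
$$

Let $q'\in[0,1]^n$ be supported on $H$, with $\sum_i(1-q_i')\le2C_1\alpha un$. Proposition 8 for $1/w$ shows that the second term in (12) has weighted second moment $O(\lambda^2)$ in every direction. Proposition 8 for $\psi$ and the triangle inequality then give
$$
\Big|\frac1n\sum_iq_i'(v\cdot Y_i)^2-V\Big|\lesssim\alpha\tau^2+\lambda\lesssim\lambda,\qquad V=\mathbb E\psi(\xi)^2, \tag{13}
$$
for every unit $v$.

The indicator of $H$ is feasible for the semidefinite program. By (13), the returned $q$ therefore has objective value at most $V+C\lambda$. Applying (13) to the restriction of $q$ to $H$ and subtracting, we get $\frac1n\sum_{i\notin H}q_i(v\cdot Y_i)^2\lesssim\lambda$. By Cauchy–Schwarz,
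$$
\Big\|\frac1n\sum_{i\notin H}q_iY_i\Big\|\lesssim\sqrt{\alpha u\lambda}\lesssim\sqrt K\,\alpha\tau\sqrt u. \tag{14}
$$

**Step 3: contraction.** Let $W=\frac1n\sum_{i\in H}q_ih_ix_ix_i^\top$. Lemma 6(2), together with Proposition 8 for $\mathbf 1_{\rm core}/w$ and $1/w$, gives $cI\preceq W\preceq CI$. By (12), (14) and the bound on the mean in Proposition 8,
$$
\Big\|\frac1n\sum_iq_iY_i-W\Delta\Big\|\lesssim\sqrt K\,\alpha\tau\sqrt u=\varrho/\sqrt K .
$$
Since $\hat{\mathcal I}\asymp1$, a small constant $\gamma$ gives $\|I-\gamma W/\hat{\mathcal I}\|\le1-c_3$. The proposition follows from the update rule. $\square$

## C Omitted Proofs from Section 3

### C.1 Proof of Lemma 11

Let $J=p\circ Q$ and $\Lambda_-=J(u)/u$. Set $\tilde p=p$ on the core, and
$$\tilde p(s)=J(u)e^{-\Lambda_-(Q(u)-s)}\quad\text{for }s<Q(u).$$
Define the upper tail by reflection. Each new tail has mass $u$, so $\tilde p$ is a positive continuous density.

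Almost everywhere, $(\log p)'(Q(\ell))=J'(\ell)$. Concavity and positivity of $J$ give $|J'(\ell)|\le J(\ell)/\min\{\ell,1-\ell\}$. By Lemma 13(2), $|(\log\tilde p)'|\lesssim1/w$ almost everywhere on $\mathbb R$. Then (3) shows that $\log\tilde p$ is $\Lambda$-Lipschitz and that $\int(\tilde p')^2/\tilde p\lesssim\mathcal I(u)$. Writing $\tilde p_z-\tilde p$ as an integral of $\tilde p'$ and using Cauchy–Schwarz, we obtain
$$
\int\frac{(\tilde p_z-\tilde p)^2}{\tilde p}\lesssim z^2\mathcal I(u)e^{\Lambda|z|}. \tag{15}
$$

We next show that $p\le8e\,\tilde p$. Consider $s<Q(u)$ in the support of $p$. Since $J(\ell)/\ell\ge\Lambda_-$ for $\ell\le u$, we have $F(s)\le ue^{-\Lambda_-(Q(u)-s)}$. If $s+1/\Lambda_-\le Q(u)$, then Lemma 13(1) gives
$$p(s)\le8\Lambda_-F(s+1/\Lambda_-)\le8e\,\tilde p(s).$$
Otherwise $p(s)\le8J(u)\le8e\,\tilde p(s)$. The upper tail is treated in the same way.

The difference $g=p-\tilde p$ vanishes on the core. Therefore $\|g\|_1\le4u$ and $\int g^2/\tilde p\lesssim u$. On each tail, both densities are unimodal and bounded by $O(u\Lambda)$. So the function $g$ has total variation $O(u\Lambda)$, and $\|g_z-g\|_1\lesssim u\Lambda|z|$.

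Now $p_z-\tilde p=g_z+(\tilde p_z-\tilde p)$ and $\int g_z^2/\tilde p\lesssim ue^{\Lambda|z|}$. Together with (15), this proves (6).

For (7), let $\Gamma=\tilde p_z/\tilde p$, $Z=\int p\Gamma$ and $p_z^\dagger=p\Gamma/Z$. Since $Z\ge e^{-\Lambda|z|}$ and $p\lesssim\tilde p$, (15) gives
$$
\chi^2(p_z^\dagger\,\|\,p)\le Z^{-2}\int p(\Gamma-1)^2\lesssim z^2\mathcal I(u)e^{3\Lambda|z|}.
$$
Finally, we have
$$p\Gamma-p_z=g(\Gamma-1)+(g-g_z),\qquad Z-1=\int g(\Gamma-1),\qquad|\Gamma-1|\le\Lambda|z|e^{\Lambda|z|}.$$
Hence $\|p_z^\dagger-p_z\|_1\le|Z-1|+\|p\Gamma-p_z\|_1\lesssim u\Lambda|z|e^{\Lambda|z|}$. $\square$

### C.2 Proof of Theorem 4(2)

If the second run in Section 2.3 is skipped, the first run already has error $O(R_p(t,\eta))$. Otherwise, let $(\alpha,u)$ be the second target and $\psi$ the last score used in that run. On $\mathcal E$ this score is valid. Define
$$
S(\theta,v)=\frac1n\sum_i\psi(y_i-\theta\cdot x_i)\,[v\cdot x_i]_1 .
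$$
Let $\tilde\theta$ minimize $\sup_{\|v\|=1}|S(\theta,v)|$ to within $\alpha\sqrt{u\hat{\mathcal I}}$. By (5), it suffices to show that $\|\tilde\theta-\theta^*\|\lesssim\alpha\rho(u)$.

Choose units so that $\mathcal I(u)=1$, and put $f=\mathbf 1_{\rm core}/w$. Let $S^\circ$ be the same statistic computed on the clean sample. Lemma 6 and (2) give $|S-S^\circ|\lesssim\eta/\sqrt u\le\alpha\sqrt u$ everywhere.

We apply Lemma 12 twice. First take $X=\psi(\xi)x$ and $\varphi(z,\xi)=[z]_{|\psi(\xi)|}$; the expectation is zero because $D$ is symmetric. Then take $X=f(\xi)x$ and $\varphi(z,\xi)=\frac{\sqrt u}2\min\{z^2,f(\xi)^2\}$. After a union bound over valid scores, with probability at least $1-\delta/2$, every unit $v$ satisfies
$$
|S^\circ(\theta^*,v)|\lesssim\alpha\sqrt u,\qquad\frac1n\sum_if(\xi_i)^2[v\cdot x_i]_1^2\ge\mathbb E[v\cdot x]_1^2-C\alpha. \tag{16}
$$
By Paley–Zygmund, $\mathbb E[v\cdot x]_1^2\gtrsim1$. The first inequality in (16) shows that the objective at $\tilde\theta$ is $O(\alpha\sqrt u)$.

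Fix a unit $v$, and let $r_0=A\alpha\sqrt u$ for a large constant $A$. Since $\psi$ is nondecreasing, each summand of $S^\circ(\theta^*-rv,v)$ is nondecreasing in $r$. For small $\alpha_0$, Part 1 of Proposition 8 shows that all but $O(\alpha un)$ indices satisfy $r_0|v\cdot x_i|\le c_1w(\xi_i)$.

For those indices, Lemma 6(2) shows that the summand grows by at least $cr_0f(\xi_i)^2[v\cdot x_i]_1^2$ between $r=0$ and $r=r_0$. Since $f^2\le1/u$, dropping the other indices lowers the second average in (16) by only $O(\alpha)$. Hence, for every $r\ge r_0$,
$$
S(\theta^*-rv,v)\ge(cA-C)\,\alpha\sqrt u .
$$
For large $A$, this exceeds the objective at $\tilde\theta$. Thus $\|\tilde\theta-\theta^*\|<r_0$. $\square$

## D Properties of Log-Concave Distributions

We use two sets of known facts.

- For a log-concave density on the line, $J=p\circ Q$ is positive and concave on $(0,1)$, $Q'=1/J$, and $J(\frac12)\asymp\sup p\asymp1/\sigma$ [BL19].
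- For an isotropic log-concave $D$ and a unit vector $v$, $\Pr(|v\cdot x|>s)\le e^{1-s}$ [LV07]. This bounds $\kappa$ by a universal constant and gives (1) with $\tau(\alpha)=\min\{C\log(2/\alpha),(\kappa/\alpha)^{1/4}\}$.

**Lemma 13.** Under Assumption 1, the following statements and their reflections about the median hold.

1. For $0<\ell\le\ell'\le\frac78$, we have $J(\ell)/8\le J(\ell')\le(\ell'/\ell)J(\ell)$.
2. For constants $0<a<b$, and for $\ell\le\frac12$ with $b\ell\le\frac78$, we have $Q(b\ell)-Q(a\ell)\asymp\ell/J(\ell)$. In particular, $|B_m^-|\asymp m/J(m)$.
3. The function $\mathcal I$ is nonincreasing, $\mathcal I(\frac14)\asymp\sigma^{-2}$, and $\mathcal I(u/2)\lesssim\mathcal I(u)$ for all $u>0$.
4. There is a universal $c_1\in(0,1]$ such that, for every dyadic $u\le\frac14$ and $|z|\le c_1w(s)$,
$$|F(s+z)-F(s)|\le\tfrac1{100}\max\big\{u,\min\{F(s),1-F(s)\}\big\}.$$

*Proof.* Since $J$ is positive and concave, $J(\ell)/\ell$ is nonincreasing and $J(\ell)/(1-\ell)$ is nondecreasing. This gives Part 1. Integrating $Q'=1/J$ gives Part 2.

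By Part 2, the two central bands have length $\asymp\sigma$, and adjacent bands have comparable lengths. Halving $u$ adds at most two terms to $\mathcal I(u)$, each comparable to a term already present. This gives Part 3.

For Part 4, assume by reflection that $\ell=F(s)\le\frac12$. If $\ell\ge u$, then Part 2 shows that $Q(1.01\ell)-Q(\ell)$ and $Q(\ell)-Q(0.99\ell)$ are both $\gtrsim w(s)$. If $\ell<u$, then $s$ and $s+z$ are at most $Q(2u)$, and on $(-\infty,Q(2u)]$ the density is at most $8J(2u)\lesssim u/w(s)$. In both cases a small enough $c_1$ gives the claim. $\square$
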